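\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\son}{s_{\mathrm{on}}}
\newcommand{\uff}{u_{\mathrm{ff}}}
\newcommand{\xr}{\bm{x}_{\mathrm{ref}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}

\title{\bf Two-Sided Measures of Training Data Quality\\
for Gaussian Process-based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller built on a learned model is only as reliable as its training data
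allow. Quality measures for Gaussian process models, such as the $\rho$-gap,
give sufficient conditions for a Lyapunov specification, but they can reject
data that meet it by a wide margin. This paper derives measures that are
two-sided on every data set, for control-affine systems with independent priors
on their components. The measures consist of local moments of the training
states and inputs. For squared exponential kernels, our bound implies the
$\rho$-gap conditions. For $N$ samples with bounded inputs and a fixed noise
level, it matches the posterior covariance up to a factor $1+o(1)$ using moments
of degree $O(\log N/\log\log N)$, and this order is necessary in state dimension
at least two. For Mat\'ern kernels of noninteger smoothness, moments of fixed
degree on dyadic cells determine the posterior covariance up to a factor that is
independent of the data and the noise level. For single-input feedback
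linearization, the measures yield a local ultimate bound on the tracking error
and a lower bound in the high-gain limit.
\end{abstract}

\section{INTRODUCTION}

When a plant is too complex to be modeled from physical laws, its dynamics can
be inferred from measurements. Gaussian process (GP) regression
\cite{Rasmussen} is well suited to this task, since its posterior variance
yields model error bounds \cite{Uniform} and thereby stability certificates
\cite{Umlauft}. However, the variance depends on the data through the inverse of
a large matrix, which hides the properties that make a data set good.

Lederer et al.\ \cite{Source} address this problem with the $\rho$-gap. For
squared exponential kernels, they show that a Lyapunov specification holds if
$M$ samples with inputs of suitable magnitude lie close enough to the state.
Their condition rests on a variance bound from \cite{Variance}, and it has been
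carried over to more general systems \cite{Impact} and to a kernel-dependent
notion of density \cite{Episodic}. These conditions are only sufficient.
Moreover, the variances certified by \cite{Source} stay away from zero whenever
the input magnitudes stay in a compact subset of $(0,\infty)$, however dense the
data are. For Koopman models, upper bounds in terms of the smallest singular
value of local input matrices are given in \cite{Schmitz}. The feasibility of
GP-based safety filters is characterized in \cite{Castaneda} through the
posterior itself, and conditions on the data distribution are left open there.

Outside of control, variance estimates are available in terms of fill and
separation distances \cite{Wendland,Tuo} and asymptotically in terms of a
sampling density \cite{Pauwels}. Sharp rates are known for the worst-case
information gain \cite{Janz}. These results do not describe an individual data
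set whose states cluster along trajectories and whose inputs are tied to the
states. Arbitrary data are treated in Sobolev extension theory. In particular,
\cite{Drake}, building on \cite{FIL}, estimates a regularized fitting functional
from both sides. It concerns scalar functions and an integrability exponent
above the dimension, which includes the Hilbert space case only on the line.

The main contribution of this paper is to replace the sufficient conditions of
\cite[Theorem~1, Corollary~1]{Source} by conditions that are also necessary, up
to a controlled factor, for every data set and any number of inputs. For squared
exponential kernels, we give a hierarchy of moment measures. Its lowest order
already implies the conditions of \cite{Source}, and it becomes exact as the
order grows (Theorem~\ref{th:se}). For one input and state dimension at least
two, we show that the lowest order makes the best possible use of distances and
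inputs up to a constant, and that the trade-off between order and accuracy has
the optimal exponent (Theorem~\ref{th:opt}). For Mat\'ern kernels of noninteger
smoothness, a fixed order suffices if the moments are saturated scale by scale
(Theorem~\ref{th:mat}). Finally, we relate the measures to the tracking error of
a single-input feedback linearizing controller near its reference
(Theorem~\ref{th:track}).

Two of our tools have a history of their own. Truncating the Taylor features of
the squared exponential kernel is a known approximation technique \cite{Cotter}.
The proof of Theorem~\ref{th:mat} unfolds overlapping cells into a tree, an idea
from multiscale estimation \cite{Irving}. A tree built from refinable spline
partitions of unity is also used for planar Sobolev extension in \cite{Planar}.

Section~\ref{sec:problem} states the setting, and Section~\ref{sec:gp} collects
the required facts on GP regression. The quality measures and the tracking error
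bounds are derived in Section~\ref{sec:quality}. Section~\ref{sec:eval} compares
them with the $\rho$-gap on two examples, and Section~\ref{sec:concl} concludes.

\section{PROBLEM STATEMENT}\label{sec:problem}

We study the control-affine system\footnote{Notation: Bold symbols are vectors
and matrices, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the
semidefinite order. Multi-indices are denoted by $\alpha$, and $H^\tau$ is the
$L^2$-Sobolev space of order $\tau$ on $\R^d$. Unless stated otherwise, the
positive constants $c,C$ depend only on $d$, $m$ and the kernels, and may change
from line to line.}
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\quad\ldots,\quad
\dot x_d=f(\x)+\bm g(\x)^T\bm u=\bm a(\bm u)^T\bm h(\x).
\end{equation}
The state lies in a compact set $\X\subset\R^d$ of diameter $D$, the input is
$\bm u\in\R^m$, and $\bm a(\bm u)=[1\ \bm u^T]^T$. The unknown function
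$\bm h=[f\ \bm g^T]^T$ has components $h_0,\ldots,h_m$, and a continuous prior
model $\hat{\bm h}$ is given.

\begin{assumption}\label{ass:data}
The data set consists of fixed pairs $(\x_n,\bm u_n)\in\X\times\R^m$,
$n=1,\ldots,N$, and targets
$Y_n=\bm a_n^T(\bm h-\hat{\bm h})(\x_n)+\varepsilon_n$, where
$\bm a_n=\bm a(\bm u_n)$. The $\varepsilon_n\sim\mathcal N(0,\son^2)$, $\son>0$,
are independent of each other and of $\bm h$.
\end{assumption}

\begin{assumption}\label{ass:gp}
The components $h_i\sim\mathcal{GP}(\hat h_i,k_i)$ are independent, have signal
variances $k_i(\x,\x)=s_i^2>0$, and one of the following holds.
\begin{itemize}
\item[(SE)] $k_i(\x,\x')=s_i^2\exp(-\|\x-\x'\|^2/(2l_i^2))$ for all $i$.
\item[(M)] Each $k_i$ is a Mat\'ern kernel of noninteger smoothness $\nu_i>0$.
\end{itemize}
\end{assumption}

Both assumptions are in force throughout. The setting of \cite{Source} is (SE)
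with $m=1$.\footnote{The kernel displayed in \cite{Source} has no square on the
norm, whereas the proofs there use the square. Without it, the kernel is
Mat\'ern with $\nu=1/2$, so both readings are covered.} Case (M) includes the
customary half-integer kernels. In this case, the reproducing kernel Hilbert
space (RKHS) of $k_i$ is $H^{\nu_i+d/2}$ with an equivalent norm
\cite[Corollary~10.13]{Wendland}.

Nothing is assumed about spacing or excitation, and samples may be repeated. We
measure the size of the data set by
\[
\bar N=2+\son^{-2}\sum_{n=1}^N\|\bm a_n\|^2,
\]
which is of order $N$ for bounded inputs and a fixed noise level. Our goal is a
measure that is assembled from local statistics of the data and bounds the model
uncertainty from above and from below.

\section{GAUSSIAN PROCESS REGRESSION}\label{sec:gp}

Let $K_{nn'}=\sum_i a_{n,i}a_{n',i}k_i(\x_n,\x_{n'})$, and let
$\bm k(\x)\in\R^{N\times(m+1)}$ have the entries $a_{n,i}k_i(\x_n,\x)$. Given
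the data, $\bm h(\x)$ is Gaussian with mean and covariance
\begin{align*}
\bm\mu(\x)&=\hat{\bm h}(\x)+\bm k(\x)^T(\bm K+\son^2\bm I)^{-1}\bm Y,\\
\bm\Sigma(\x)&=\operatorname{diag}(s_0^2,\ldots,s_m^2)
 -\bm k(\x)^T(\bm K+\son^2\bm I)^{-1}\bm k(\x).
\end{align*}
We write $\sigma^2(\x,\bm b)=\bm b^T\bm\Sigma(\x)\bm b$. For $m=1$, we also use
$\bm\mu=[\mu_f\ \mu_g]^T$, $\sigma_f^2=\Sigma_{00}$ and
$\sigma_g^2=\Sigma_{11}$. Let $\Hs$ be the product of the RKHSs of
$k_0,\ldots,k_m$ on $\R^d$, and define the energy
\[
\En(\bm v)=\|\bm v\|_{\Hs}^2+\son^{-2}\sum_{n}(\bm a_n^T\bm v(\x_n))^2,
\qquad \bm v\in\Hs .
\]
The following two lemmas are vector-valued forms of standard results, cf.\
\cite{Pauwels} and \cite{Uniform}.

\begin{lemma}\label{lem:var}
For all $\x$ and $\bm b$,
\begin{equation}\label{eq:var}
\sigma^2(\x,\bm b)=\sup_{\bm v\in\Hs\setminus\{\bm 0\}}
\frac{(\bm b^T\bm v(\x))^2}{\En(\bm v)}\ \geq\ \frac{c\|\bm b\|^2}{\bar N}.
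\end{equation}
\end{lemma}
\begin{proof}
Let $A\bm v=(\bm a_n^T\bm v(\x_n))_n$, so that $\bm K=AA^*$, and let
$\bm\ell\in\Hs$ represent $\bm v\mapsto\bm b^T\bm v(\x)$. The Woodbury identity
gives
$\sigma^2(\x,\bm b)=\langle\bm\ell,(I+\son^{-2}A^*A)^{-1}\bm\ell\rangle_{\Hs}$,
which equals the supremum by the Cauchy--Schwarz inequality. The lower bound
follows from $\|A\|^2\le C\sum_n\|\bm a_n\|^2$ and
$\|\bm\ell\|_{\Hs}^2=\sum_is_i^2b_i^2$.
\end{proof}

\begin{lemma}\label{lem:unif}
For $\delta\in(0,1)$, there is a $\beta\le C\log(\bar N/\delta)$, where $C$ also
depends on $\X$, such that with posterior probability at least $1-\delta$,
\begin{equation}\label{eq:unif}
|\bm b^T(\bm h(\x)-\bm\mu(\x))|\le\sqrt\beta\,\sigma(\x,\bm b)
\qquad\forall\x\in\X,\ \bm b\in\R^{m+1}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde{\bm h}=\bm h-\bm\mu$ and $\epsilon=(c/\bar N)^{1/2}$ with $c$ from
\eqref{eq:var}. Conditioning does not increase variances, so
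$\mathbb E\|\tilde{\bm h}(\x)-\tilde{\bm h}(\x')\|^2\le C\|\x-\x'\|^{4\eta}$ for
some $\eta>0$. Dudley's entropy bound for the modulus of continuity
\cite[Section~1.3]{Adler} thus gives
$\mathbb E\sup_{\|\x-\x'\|\le\tau}\|\tilde{\bm h}(\x)-\tilde{\bm h}(\x')\|\le
C\tau^\eta$ for $\tau\le1$. Let $\tau^\eta$ be a small multiple of
$\delta\epsilon$. Then the supremum is at most $\epsilon$ with probability at
least $1-\delta/2$. Moreover, $\|\x-\x'\|\le\tau$ implies
$\sigma(\x',\bm b)\le\sigma(\x,\bm b)+\epsilon\|\bm b\|\le2\sigma(\x,\bm b)$.

At each of the at most $C\tau^{-d}$ points of a $\tau$-net of $\X$, the variable
$\tilde{\bm h}^T\bm\Sigma^{-1}\tilde{\bm h}$ is $\chi^2_{m+1}$-distributed. With
probability at least $1-\delta/2$, all these variables are below
$\beta_0=C\log(\bar N/\delta)$. Passing from $\x$ to its nearest net point
yields \eqref{eq:unif} with $\sqrt\beta=2\sqrt{\beta_0}+1$.
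\end{proof}

By \eqref{eq:var}, the data are poor at $\x$ exactly when some function of
moderate norm is large at $\x$ and almost invisible in the measurements. All
covariance bounds below are obtained by constructing or excluding such
functions.

\section{TWO-SIDED QUALITY ASSESSMENT OF TRAINING DATA}\label{sec:quality}

\subsection{Lyapunov-based Specifications}

Let $V(\bm e)$ be a Lyapunov function for the tracking error $\bm e=\x-\xr$
under a control law $\bm\pi$. Let $\dot V_{\mathrm{nom}}$ be its derivative
along \eqref{eq:sys} with $\bm\mu$ in place of $\bm h$. On the event
\eqref{eq:unif},
\[
\dot V\le\dot V_{\mathrm{nom}}
+\Big|\frac{\partial V}{\partial e_d}\Big|\sqrt\beta\,
\sigma(\x,\bm a(\bm\pi)).
\]
Any prescribed bound on the last term is therefore a requirement of the form
\begin{equation}\label{eq:spec}
\sigma^2(\x,\bm b)\le\bar\sigma^2,
\end{equation}
where $\bm b\ne\bm 0$ and $\bar\sigma>0$ are determined by the task. The
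specifications $\dot V_{\sigma_f}\le\xi_f$ and $\dot V_{\sigma_g}\le\xi_g$ of
\cite{Source} are of this form as well, with $\bm b=[1\ 0]^T$ and
$\bm b=[0\ 1]^T$.

We recall the result to be improved. Assume (SE) and $m=1$. Let $\phi$ be the
$M$-fill distance, i.e., the radius of the smallest ball around $\x$ that
contains $M$ samples with $\underline u\le|u_n|\le\bar u$. Then
\begin{equation}\label{eq:old}
\sigma_f^2(\x)\le s_0^2-\frac{s_0^4e^{-\phi^2/l_0^2}}
{s_0^2+s_1^2\bar u^2+\son^2/M},\qquad
\sigma_g^2(\x)\le s_1^2-\frac{s_1^4\underline u^2e^{-\phi^2/l_1^2}}
{s_0^2+s_1^2\bar u^2+\son^2/M}.
\end{equation}
The conditions of \cite[Theorem~1, Corollary~1]{Source} require these right-hand
sides to be at most $\bar\sigma^2$.

\subsection{Quality Measure for Squared Exponential Kernels}

Assume (SE) and fix $\x\in\X$. For each $i$, the functions
\[
\zeta_{i,\alpha}(\y)=s_ie^{-\|\y-\x\|^2/(2l_i^2)}
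\frac{(\y-\x)^\alpha}{l_i^{|\alpha|}\sqrt{\alpha!}},\qquad
\alpha\in\mathbb N_0^d,
\]
form an orthonormal basis of the RKHS of $k_i$ \cite{Minh}. For an order
$q\in\mathbb N_0$, let $\bm\psi_n$ be the vector with entries
$a_{n,i}\zeta_{i,\alpha}(\x_n)$, where $0\le i\le m$ and $|\alpha|\le q$. With
$\phi_n=\|\x_n-\x\|$, the omitted entries have the squared norm
\begin{equation}\label{eq:tail}
t_n=K_{nn}-\|\bm\psi_n\|^2
=\sum_is_i^2a_{n,i}^2e^{-\phi_n^2/l_i^2}\sum_{j>q}\frac{(\phi_n/l_i)^{2j}}{j!}
\le\sum_is_i^2a_{n,i}^2\frac{(\phi_n/l_i)^{2q+2}}{(q+1)!}.
\end{equation}
Let $\bm E$ be the matrix for which $\bm E\bm b$ has the entry $s_ib_i$ at
position $(i,0)$ and zeros elsewhere.

\begin{definition}
The moment measure of order $q$ with window $\bm\omega\in[0,1]^N$ is
\[
\bm\Phi_{q,\bm\omega}(\x)=\bm E^T(\bm I+\bm G/T)^{-1}\bm E,\qquad
\bm G=\sum_n\omega_n\bm\psi_n\bm\psi_n^T,\qquad
T=\son^2+\sum_n\omega_nt_n .
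\]
\end{definition}

The matrix $\bm G$ consists of weighted moments of the training states up to
degree $2q$, and $T$ treats everything of higher order as additional noise. The
window generalizes the selection of $M$ neighbors in \eqref{eq:old}.

\begin{theorem}\label{th:se}
Assume (SE). For every data set, $\x\in\X$, $q\in\mathbb N_0$ and
$\bm\omega\in[0,1]^N$,
\[
\bm\Sigma(\x)\preceq\bm\Phi_{q,\bm\omega}(\x),\qquad
\bm\Phi_{q,\bm 1}(\x)\preceq(1+\epsilon_q)\bm\Sigma(\x),\qquad
\epsilon_q=\frac{s_{\max}^2\bar N(D/l_{\min})^{2q+2}}{(q+1)!}.
\]
In particular, if $\kappa>0$ is fixed and
$q=\lceil\kappa\log\bar N/\log\log\bar N\rceil$, then
$\epsilon_q\le\bar N^{1-\kappa+o(1)}$ as $\bar N\to\infty$.
\end{theorem}
\begin{proof}
Split the basis coefficients of $\bm v\in\Hs$ into $\bm\theta$ for
$|\alpha|\le q$ and $\bm\theta'$ for $|\alpha|>q$. Then
$\bm b^T\bm v(\x)=(\bm E\bm b)^T\bm\theta$ and
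$|\bm a_n^T\bm v(\x_n)-\bm\psi_n^T\bm\theta|\le\sqrt{t_n}\|\bm\theta'\|$. The
triangle and Cauchy--Schwarz inequalities give
\[
(\bm\theta^T\bm G\bm\theta)^{1/2}
\le\Big(\sum_n(\bm a_n^T\bm v(\x_n))^2\Big)^{1/2}
+\Big(\sum_n\omega_nt_n\Big)^{1/2}\|\bm\theta'\|
\le\sqrt T\,\big(\En(\bm v)-\|\bm\theta\|^2\big)^{1/2}.
\]
Hence $\bm\theta^T(\bm I+\bm G/T)\bm\theta\le\En(\bm v)$. Since
\begin{equation}\label{eq:Phivar}
\bm b^T\bm\Phi_{q,\bm\omega}\bm b=\max_{\bm\theta\ne\bm 0}
\frac{((\bm E\bm b)^T\bm\theta)^2}{\bm\theta^T(\bm I+\bm G/T)\bm\theta},
\end{equation}
Lemma~\ref{lem:var} yields the first inequality. For $\bm\omega=\bm 1$ and
$\bm\theta'=\bm 0$, we have
\[
\En(\bm v)=\bm\theta^T(\bm I+\bm G/\son^2)\bm\theta
\le(T/\son^2)\,\bm\theta^T(\bm I+\bm G/T)\bm\theta .
\]
As $T/\son^2\le1+\epsilon_q$ by \eqref{eq:tail}, this proves the second
inequality. The last claim follows from Stirling's formula.
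\end{proof}

\begin{corollary}\label{cor:old}
Assume (SE) and $m=1$, and let $\bm\omega$ be the indicator of the $M$ samples
in \eqref{eq:old}. For every $q\ge0$, the diagonal entries of
$\bm\Phi_{q,\bm\omega}(\x)$ are at most the right-hand sides of \eqref{eq:old}.
Hence, Theorem~\ref{th:se} implies \cite[Theorem~1, Corollary~1]{Source}.
\end{corollary}
\begin{proof}
We have $(\bm I+\bm G/T)^{-1}=\bm I-\bm G(T\bm I+\bm G)^{-1}\preceq
\bm I-\bm G/(T+\operatorname{tr}\bm G)$, where
\[
T+\operatorname{tr}\bm G=\son^2+\sum_n\omega_nK_{nn}
\le\son^2+M(s_0^2+s_1^2\bar u^2).
\]
The diagonal entries of $\bm G$ at the positions $(0,0)$ and $(1,0)$ are at
least $Ms_0^2e^{-\phi^2/l_0^2}$ and $Ms_1^2\underline u^2e^{-\phi^2/l_1^2}$,
respectively.
\end{proof}

Like the $M$-fill distance, the measure of order zero depends only on the
distances $\phi_n$ and the inputs. We show next that it uses this information
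optimally, and that the growth of $q$ in Theorem~\ref{th:se} cannot be avoided.
The weights in the proof of part (a) are of the type used in minimax linear
estimation \cite{Sacks}.

\begin{theorem}\label{th:opt}
Assume (SE), $m=1$ and $d\ge2$, and let $\X$ be a closed ball of radius $R>0$
around $\x$.
\begin{itemize}
\item[(a)] Let $\Lambda=\exp(l_{\max}^2/l_{\min}^2)$. For every data set and
every $\bm b\neq\bm 0$, there is a data set with the same inputs and the same
distances $\phi_n$ for which
\[
\sigma^2(\x,\bm b)\ge\frac1{6+2\Lambda}
\min_{\bm\omega}\bm b^T\bm\Phi_{0,\bm\omega}(\x)\bm b .
\]
\item[(b)] Fix $\son$ and $\kappa\in(0,1)$, and let
$q=\lceil\kappa\log N/\log\log N\rceil$. For all large $N$, there are two data
sets of size $N$ with zero inputs, the same distances, and the same moments
$\sum_n\vartheta(\phi_n)(\x_n-\x)^\alpha$ for all functions $\vartheta$ and all
$|\alpha|\le2q$, such that $\sigma_f^2(\x)\ge N^{-\kappa-o(1)}$ for the first and
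$\sigma_f^2(\x)\le N^{-1+o(1)}$ for the second.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\x=\bm 0$.

(a) Here $\bm\psi_n\in\R^2$. Put
$c_n=\phi_n(\sum_i\psi_{n,i}^2/l_i^2)^{1/2}$, and let $\bm w\in\R^N$ minimize
the coercive convex function
\[
F=\|\bm\theta\|^2+\son^2\|\bm w\|^2+\eta^2,\qquad
\bm\theta=\bm E\bm b-\sum_nw_n\bm\psi_n,\qquad \eta=\sum_nc_n|w_n|.
\]
At the minimum, $\bm\psi_n^T\bm\theta=\son^2w_n+\eta c_n\varsigma_n$ with
$|\varsigma_n|\le1$ and $\varsigma_nw_n=|w_n|$. Define
\[
v_i(\y)=s_ie^{-\|\y\|^2/(2l_i^2)}(\theta_i+\eta y_{i+1}/l_i),\qquad i=0,1 .
\]
On the connected sphere $\|\y\|=\phi_n$, the function $\bm a_n^T\bm v(\y)$ takes
all values in $\bm\psi_n^T\bm\theta+\eta c_n[-1,1]$. We can therefore move
$\x_n$ on this sphere so that $\bm a_n^T\bm v(\x_n)=\son^2w_n$. For the new data
set,
\[
\bm b^T\bm v(\bm 0)=\|\bm\theta\|^2+\sum_nw_n\bm\psi_n^T\bm\theta=F,\qquad
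\En(\bm v)=\|\bm\theta\|^2+2\eta^2+\son^2\|\bm w\|^2\le2F .
\]
Thus $\sigma^2(\x,\bm b)\ge F/2$ by Lemma~\ref{lem:var}.

It remains to find a window. Let $S=\{n:w_n\ne0,\ \phi_n\le l_{\max}\}$. Put
$\omega_n=\son^2|w_n|/(\son^2|w_n|+\eta c_n)$ on $S$ and $\omega_n=0$ elsewhere.
Then $\sum_n\omega_nc_n^2\le\son^2$, also if $\eta=0$, since in that case
$c_n=0$ on $S$. The inequality $e^z-1\le ze^z$ gives $t_n\le\Lambda c_n^2$ on
$S$, so $T\le(1+\Lambda)\son^2$. If $\phi_n>l_{\max}$, then
$\|\bm\psi_n\|\le c_n$. Applying the Cauchy--Schwarz inequality to the numerator
of \eqref{eq:Phivar}, we obtain
\begin{align*}
\bm b^T\bm\Phi_{0,\bm\omega}\bm b
&\le\Big\|\bm E\bm b-\sum_{n\in S}w_n\bm\psi_n\Big\|^2
 +T\sum_{n\in S}\frac{w_n^2}{\omega_n}\\
&\le(\|\bm\theta\|+\eta)^2+(1+\Lambda)(\son^2\|\bm w\|^2+\eta^2)
\le(3+\Lambda)F .
\end{align*}

(b) We place all samples in the plane with the complex coordinate
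$z=y_1+\mathrm iy_2$. Let $k=q+1$ and $p=\lceil\log N/\log\log N\rceil\ge q$.
Consider the circles with radii $R_j=R\sqrt{(p+j)/(2p)}$, $j=0,\ldots,p$, and
put $\tau=R_0^k/2$. For $0\le t\le R_0^k$, let $A_j(t)$ be the uniform
distribution on the $2k$ solutions of
$z^k=t\pm\mathrm i(R_j^{2k}-t^2)^{1/2}$, counted with multiplicity. Let $U_j$ be
the uniform distribution on the vertices of a regular $(2p+2)$-gon inscribed in
the $j$th circle.

Let $n_0=N^{1-o(1)}$ be the largest multiple of $4k(2p+2)$ with
$(p+1)n_0\le N$. Both data sets have $n_0$ samples on each circle. Their
empirical distribution is $A_j(\tau)$ in the first set and
$(A_j(2\tau)+U_j)/2$ in the second. The remaining samples of both sets are
placed at one point in the support of $A_0(\tau)$.

For $0<a<2k$, the mean of $z^a$ under $U_j$ is zero. Under $A_j(t)$, it equals
$t$ if $a=k$ and zero otherwise. On a circle, every polynomial of degree at most
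$2q$ is a linear combination of $1$, these powers and their conjugates. Hence,
the moments agree.

The function
$v_0=s_0e^{-\|\y\|^2/(2l_0^2)}(1-\operatorname{Re}(z^k)/\tau)$ vanishes on the
first data set. By the binomial theorem, its squared RKHS norm is
$1+2^{k-1}k!\,l_0^{2k}/\tau^2=N^{\kappa+o(1)}$. Lemma~\ref{lem:var} with $v_1=0$
gives the lower bound.

For the second data set, let $\En(\bm v)\le1$. Write
$v_0=s_0e^{-\|\y\|^2/(2l_0^2)}(W+W')$, where the polynomial $W$ collects the
basis terms of degree at most $2p+1$. For large $N$, we have
$|W'|^2\le\sum_{a>2p+1}(R/l_0)^{2a}/a!\le1/N$ on $\X$. The mean of $W$ under
$U_j$ is $\bar W(R_j^2)$ for a single polynomial $\bar W$ of degree at most $p$
with $\bar W(0)=v_0(\bm 0)/s_0$. The mean of $v_0^2$ under $U_j$ is at most
$2\son^2/n_0$. Therefore, $\bar W(R_j^2)=O(n_0^{-1/2})$ uniformly in $j$ and
$\bm v$. The absolute values of the Lagrange weights for extrapolation from the
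nodes $R_j^2$ to $0$ sum to at most
\[
\sum_{j=0}^p\frac{(2p)^p}{j!\,(p-j)!}=\frac{(4p)^p}{p!}\le(4e)^p=N^{o(1)} .
\]
Thus $v_0(\bm 0)^2\le N^{-1+o(1)}$, and Lemma~\ref{lem:var} gives the upper
bound.
\end{proof}

By part (a), no valid bound computed from distances and inputs can undercut the
optimized measure of order zero by more than the factor $6+2\Lambda$, on any
data set. For equal length scales, this factor is below $12$. By part (b), every
valid upper bound computed from the stated moments overestimates some variance
by $N^{1-\kappa-o(1)}$. The measure $\bm\Phi_{q,\bm 1}$ is such a bound, and it
attains this exponent for bounded inputs. In particular, no criterion based on
fill distances alone is necessary and sufficient up to a constant.

\subsection{Quality Measure for Mat\'ern Kernels}

Under (M), the order can be kept fixed if moments are collected on several
scales. Let $q=\lfloor\max_i\nu_i+d/2\rfloor$, and let $L\geq1$ be the smallest
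integer with $4^{L\min_i\nu_i}\ge\bar N$. A \emph{cell} of level $j\ge0$ is a
cube $Q=2^{-j}(\bm\iota+[0,q+3]^d)$ with $\bm\iota\in\mathbb Z^d$. It supports
the function $B_Q(\y)=B(2^j\y-\bm\iota)$, where $B\in C^{q+1}$ is the tensor
product cardinal B-spline of order $q+3$.

The functions $B_Q$ of one level are nonnegative and sum to one. The two-scale
relation, whose univariate coefficients are $2^{-q-2}\binom{q+3}{k}$, reads
\begin{equation}\label{eq:refine}
B_Q=\sum_{Q'}p_{QQ'}B_{Q'},\qquad p_{QQ'}\ge0,\qquad
\sum_Qp_{QQ'}=1,\qquad\sum_{Q'}p_{QQ'}=2^d,
\end{equation}
where $Q'$ is one level finer than $Q$. If $p_{QQ'}>0$, then $Q'\subset Q$, and
we call $Q'$ a child of $Q$.

Let $\mathbb P$ be the space of $\R^{m+1}$-valued polynomials of degree at most
$q$. For a cell $Q$ of level $j$, put
\[
\|\bm P\|_Q^2=\sum_i\frac{4^{j\nu_i}}{\operatorname{vol}Q}\int_QP_i^2,\qquad
|\bm v|_Q^2=\sum_i4^{j\nu_i}\sup_Qv_i^2 .
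\]
Let $\mathbb Q(\x)$ be the set of cells of level below $L$ that contain $\x$,
and fix $Q_0\in\mathbb Q(\x)$ of level $0$. We set
$w_Q=\sum_{\tilde Q\in\mathbb Q(\x)}p_{\tilde QQ}$ for $Q\notin\mathbb Q(\x)$ and
$w_Q=0$ for $Q\in\mathbb Q(\x)$.

\begin{definition}
The saturated moments are the quadratic forms on $\mathbb P$ given by
\begin{equation}\label{eq:rec}
J_Q(\bm P)=
\begin{cases}
\son^{-2}\sum_nB_Q(\x_n)(\bm a_n^T\bm P(\x_n))^2,&Q\text{ of level }L,\\[2pt]
\min_{\bm R\in\mathbb P}\big\{\|\bm R\|_Q^2
+\sum_{Q'}p_{QQ'}J_{Q'}(\bm P+\bm R)\big\},&Q\text{ of level below }L.
\end{cases}
\end{equation}
The multiscale measure is the symmetric matrix $\bm\Phi(\x)$ with
\begin{equation}\label{eq:ms}
\bm b^T\bm\Phi(\x)\bm b=\max_{\bm P\ne\bm 0}
\frac{(\bm b^T\bm P(\x))^2}{I_{\x}(\bm P)},\qquad
I_{\x}(\bm P)=\|\bm P\|_{Q_0}^2+\sum_Qw_QJ_Q(\bm P).
\end{equation}
\end{definition}

In a basis that is orthonormal for $\|\cdot\|_Q$, the recursion forms the
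weighted sum of the children's matrices and replaces each eigenvalue $t$ by
$t/(1+t)$. Information thus accumulates in each direction until it reaches the
limit set by the size of the cell. The forms $J_Q$ do not depend on $\x$, their
dimension does not depend on $N$, and only $O(NL)$ of them are nonzero. The sum
in \eqref{eq:ms} has a bounded number of terms per level.

We need the following lemma, which follows the pattern of atomic decompositions
\cite{Frazier}.

\begin{lemma}\label{lem:sob}
Assume (M).
\begin{itemize}
\item[(a)] For finitely many $\bm R_Q\in\mathbb P$, we have
$\|\sum_QB_Q\bm R_Q\|_{\Hs}^2\le C\sum_Q\|\bm R_Q\|_Q^2$.
\item[(b)] For $\bm v\in\Hs$ and $\x\in\X$, there are
$\bm P,\bm S_Q\in\mathbb P$ with $\bm P(\x)=\bm v(\x)$ and
\[
\|\bm P\|_{Q_0}^2+\sum_{Q\ni\x}|\bm v-\bm P|_Q^2+\sum_Q|\bm v-\bm S_Q|_Q^2
\le C\|\bm v\|_{\Hs}^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
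It suffices to treat one component. We drop its index and put
$\tau=\nu+d/2<q+1$.

(a) Let $F_j$ be the part of the sum that belongs to level $j$, and let
$\epsilon_j^2$ be the sum of $\|R_Q\|_Q^2$ over this level. Scaling and the
equivalence of norms on polynomials give
$|\partial^\alpha(B_QR_Q)|\le C2^{j(|\alpha|-\nu)}\|R_Q\|_Q$ for
$|\alpha|\le q+1$. The cells of one level have bounded overlap, so
$\|F_j\|_{H^t}\le C2^{j(t-\tau)}\epsilon_j$ for $t=0$ and $t=q+1$. By H\"older's
inequality in frequency, this holds for all $t$ in between. For a small
$\eta>0$ and $k\le j$, it follows that
\[
|\langle F_k,F_j\rangle_{H^\tau}|\le\|F_k\|_{H^{\tau+\eta}}\|F_j\|_{H^{\tau-\eta}}
\le C2^{-\eta(j-k)}\epsilon_k\epsilon_j .
\]
Summation over $j$ and $k$ proves the claim.

(b) Write $v=\sum_{k\ge0}F_k$, where $F_0$ carries the frequencies
$\|\bm\xi\|\le1$ and $F_k$ those with $2^{k-1}<\|\bm\xi\|\le2^k$. With
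$\epsilon_k=\|F_k\|_{H^\tau}$, we have $\sum_k\epsilon_k^2=\|v\|_{H^\tau}^2$ and
$\|\partial^\alpha F_k\|_{L^2}\le C2^{k(|\alpha|-\tau)}\epsilon_k$ for
$|\alpha|\le q+1+d$. On a cube $Z$ of side $2^{-k}$, Sobolev's inequality gives
\[
\sup_Z|F|^2\le C2^{kd}\sum_{|\alpha|\le d}4^{-k|\alpha|}
\int_Z|\partial^\alpha F|^2 .
\]
We apply it to the derivatives of $F_k$ and sum over a tiling by such cubes.
Each of them meets at most $C\max\{1,2^{(j-k)d}\}$ cells of level $j$. For
$|\alpha|\le q+1$, this yields
\begin{align}
\sup_{\R^d}|\partial^\alpha F_k|&\le C2^{k(|\alpha|-\nu)}\epsilon_k,
\label{eq:b1}\\
\sum_{Q\text{ of level }j}\sup_Q|\partial^\alpha F_k|^2
&\le C\max\{1,2^{(j-k)d}\}\,4^{k(|\alpha|-\nu)}\epsilon_k^2 .\label{eq:b2}
\end{align}
For $Q$ of level $j$, let $S_Q$ be the Taylor polynomial of degree $q$ of
$\sum_{k\le j}F_k$ at the center of $Q$. We use \eqref{eq:b2} with
$|\alpha|=q+1$ for $k\le j$ and with $\alpha=0$ for $k>j$, and obtain
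\[
\Big(\sum_{Q\text{ of level }j}|v-S_Q|_Q^2\Big)^{1/2}
\le C\sum_{k\le j}2^{-(j-k)(q+1-\tau)}\epsilon_k
+C\sum_{k>j}2^{-(k-j)\nu}\epsilon_k .
\]
Let $P$ be the sum over $k$ of the Taylor polynomials of degree
$\lfloor\nu\rfloor$ of $F_k$ at $\x$. Since $\lfloor\nu\rfloor<\nu$, the series
converges by \eqref{eq:b1}, with $P(\x)=v(\x)$ and
$\|P\|_{Q_0}\le C\|v\|_{H^\tau}$. Now let $Q\ni\x$ have level $j$. We use
\eqref{eq:b1} for the Taylor remainder if $k\le j$, and for $F_k$ and its Taylor
polynomial separately if $k>j$. This gives
\[
|v-P|_Q\le C\sum_{k\le j}2^{-(j-k)(\lfloor\nu\rfloor+1-\nu)}\epsilon_k
+C\sum_{k>j}2^{-(k-j)(\nu-\lfloor\nu\rfloor)}\epsilon_k .
\]
All four decay rates are positive, and boundedly many cells per level contain
$\x$. Young's convolution inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:mat}
Assume (M). There is a constant $C$, depending only on $d$, $m$ and the kernels,
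such that for every data set, every $\son>0$ and every $\x\in\X$,
\[
C^{-1}\bm\Phi(\x)\preceq\bm\Sigma(\x)\preceq C\,\bm\Phi(\x).
\]
\end{theorem}
\begin{proof}
In view of \eqref{eq:var} and \eqref{eq:ms}, it suffices to convert polynomials
into elements of $\Hs$ and back, keeping the value at $\x$ and losing at most a
constant factor between $I_{\x}$ and $\En$.

\emph{Step 1: Unfolding the recursion.} A path $\gamma=(Q_1,\ldots,Q_k)$ is a
sequence of cells of level at most $L$ in which $w_{Q_1}>0$ and each further
cell is a child of the previous one. Its end is $Q_\gamma=Q_k$, and its weight is
$p_\gamma=w_{Q_1}p_{Q_1Q_2}\cdots p_{Q_{k-1}Q_k}$. A path is \emph{full} if its
end has level $L$, and \emph{short} otherwise. There are finitely many paths.

Given $\bm P\in\mathbb P$ and a polynomial $\bm R_\gamma\in\mathbb P$ for each
short path, let $\bm P_\gamma$ be the sum of $\bm P$ and of the
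$\bm R_{\gamma'}$ over all proper initial segments $\gamma'$ of $\gamma$.
Repeated use of \eqref{eq:rec} shows that $\sum_Qw_QJ_Q(\bm P)$ is the minimum
over $(\bm R_\gamma)$ of
\begin{equation}\label{eq:tree}
\sum_{\gamma\text{ short}}p_\gamma\|\bm R_\gamma\|_{Q_\gamma}^2
+\son^{-2}\sum_n\sum_{\gamma\text{ full}}p_\gamma B_{Q_\gamma}(\x_n)
(\bm a_n^T\bm P_\gamma(\x_n))^2 .
\end{equation}

Let $W_Q$ be the total weight of the paths that end in $Q$. Every parent of a
cell in $\mathbb Q(\x)$ is again in $\mathbb Q(\x)$. Hence, $W_Q=0$ on
$\mathbb Q(\x)$, and also on level $0$. For all other cells, induction on the
level and \eqref{eq:refine} give
\begin{equation}\label{eq:W}
W_Q=\sum_{\tilde Q\in\mathbb Q(\x)}p_{\tilde QQ}
+\sum_{\tilde Q\notin\mathbb Q(\x)}p_{\tilde QQ}W_{\tilde Q}\le1 .
\end{equation}
Let $\chi_j$ be the sum of $B_Q$ over the cells of level $j$ in $\mathbb Q(\x)$.
Then $0\le\chi_0\le1$, $\chi_0(\x)=1$ and $\chi_L=0$. By \eqref{eq:refine},
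$\chi_j-\chi_{j+1}$ is the sum of $w_QB_Q$ over level $j+1$, so
$\chi_0=\sum_Qw_QB_Q$. Refining down to level $L$ gives, for every short path
$\gamma'$,
\begin{equation}\label{eq:pou}
\sum_{\gamma\text{ full}}p_\gamma B_{Q_\gamma}=\chi_0,\qquad
\sum_{\gamma\text{ full, extending }\gamma'}p_\gamma B_{Q_\gamma}
=p_{\gamma'}B_{Q_{\gamma'}} .
\end{equation}

\emph{Step 2: Lower bound.} Given $\bm P$, let $(\bm R_\gamma)$ minimize
\eqref{eq:tree}. By \eqref{eq:pou},
\[
\bm v:=\sum_{\gamma\text{ full}}p_\gamma B_{Q_\gamma}\bm P_\gamma
=\chi_0\bm P+\sum_QB_Q\bar{\bm R}_Q,\qquad
\bar{\bm R}_Q=\sum_{\gamma\text{ short},\ Q_\gamma=Q}p_\gamma\bm R_\gamma .
\]
The end of a short path does not contain $\x$, so $\bm v(\x)=\bm P(\x)$. The
weights in the first representation of $\bm v$ sum to at most one. By Jensen's
inequality, the data term of $\En(\bm v)$ is therefore at most the second term
of \eqref{eq:tree}. In the same way, \eqref{eq:W} shows that
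$\sum_Q\|\bar{\bm R}_Q\|_Q^2$ is at most the first term. The boundedly many
cells $Q$ that occur in $\chi_0$ satisfy $\|\bm P\|_Q\le C\|\bm P\|_{Q_0}$.
Applying Lemma~\ref{lem:sob}(a) to the second representation, we find
$\En(\bm v)\le CI_{\x}(\bm P)$. Hence, $\bm\Phi(\x)\preceq C\bm\Sigma(\x)$.

\emph{Step 3: Upper bound.} Given $\bm v\in\Hs$, take $\bm P$ and $\bm S_Q$ from
Lemma~\ref{lem:sob}(b), and choose successively
$\bm R_\gamma=\bm S_{Q_\gamma}-\bm P_\gamma$. Then $\bm P_\gamma=\bm P$ for paths
of length one. For longer paths, $\bm P_\gamma=\bm S_Q$ with $Q$ the penultimate
cell. We have $|\cdot|_{Q'}\le C|\cdot|_Q$ for every child $Q'$ of $Q$, and every
cell with $w_Q>0$ is a child of a cell containing $\x$. Together with
\eqref{eq:refine} and \eqref{eq:W}, this gives
\begin{equation}\label{eq:osc}
\sum_\gamma p_\gamma|\bm v-\bm P_\gamma|_{Q_\gamma}^2
\le\sum_Qw_Q|\bm v-\bm P|_Q^2
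+\sum_{Q,Q'}W_Qp_{QQ'}|\bm v-\bm S_Q|_{Q'}^2\le C\|\bm v\|_{\Hs}^2 .
\end{equation}
Since $\|\bm R_\gamma\|_{Q_\gamma}\le|\bm v-\bm S_{Q_\gamma}|_{Q_\gamma}
+|\bm v-\bm P_\gamma|_{Q_\gamma}$, the first term of \eqref{eq:tree} is at most
$C\|\bm v\|_{\Hs}^2$ by \eqref{eq:W}, \eqref{eq:osc} and
Lemma~\ref{lem:sob}(b). For a full path $\gamma$ and $\x_n\in Q_\gamma$, the
choice of $L$ gives
\[
(\bm a_n^T\bm P_\gamma(\x_n))^2\le2(\bm a_n^T\bm v(\x_n))^2
+2\bar N^{-1}\|\bm a_n\|^2|\bm v-\bm P_\gamma|_{Q_\gamma}^2 .
\]
We insert this into \eqref{eq:tree}. The first part is handled by
\eqref{eq:pou}. For the second, we use $B_Q\le1$,
$\son^{-2}\sum_n\|\bm a_n\|^2\le\bar N$ and \eqref{eq:osc}. Altogether,
$I_{\x}(\bm P)\le C\En(\bm v)$, and hence
$\bm\Sigma(\x)\preceq C\bm\Phi(\x)$.
\end{proof}

The constant is unaffected by clustered states, by inputs that are a function of
the state, and by small noise. We have not tracked its value. The upper bound
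uses $\nu_i\notin\mathbb N$ through Lemma~\ref{lem:sob}(b), and we make no claim
for integer smoothness.

In both cases of Assumption~\ref{ass:gp}, we now have
\begin{equation}\label{eq:two}
C_-^{-1}\bm\Phi(\x)\preceq\bm\Sigma(\x)\preceq C_+\bm\Phi(\x).
\end{equation}
Under (SE), we set $\bm\Phi=\bm\Phi_{q,\bm 1}$, $C_+=1$ and $C_-=1+\epsilon_q$.
Under (M), we set $C_\pm=C$. This leads to the following counterpart of the
$\rho$-gap.

\begin{definition}
The two-sided gap of the specification \eqref{eq:spec} is
$\rho(\x)=\log\big(C_+\bm b^T\bm\Phi(\x)\bm b/\bar\sigma^2\big)$.
\end{definition}

\begin{corollary}\label{cor:gap}
For every data set, the specification \eqref{eq:spec} holds if $\rho(\x)\le0$
and fails if $\rho(\x)>\log(C_+C_-)$.
\end{corollary}
\begin{proof}
By \eqref{eq:two}, $\sigma^2(\x,\bm b)/\bar\sigma^2$ lies between
$e^{\rho(\x)}/(C_+C_-)$ and $e^{\rho(\x)}$.
\end{proof}

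A large gap therefore proves that data are missing, which a large $\rho$-gap in
the sense of \cite{Source} does not. The undecided range has constant length
under (M). Under (SE), its length is at most $\epsilon_q$, which tends to zero
for every $\kappa>1$ in Theorem~\ref{th:se}.

\subsection{Tracking Error Bounds for Feedback Linearization}

Let $m=1$ and $d\ge2$, and let
$\xr=[x_{\mathrm{ref}}\ \cdots\ x_{\mathrm{ref}}^{(d-1)}]^T$ with
$x_{\mathrm{ref}}\in C^d$. As in \cite{Umlauft,Source}, we use the filtered
error $r=[\bm\lambda^T\ 1]\bm e$ with Hurwitz coefficients $\bm\lambda$ and the
control law
\[
\pi=\uff-\frac{k_cr+\bm\lambda^T\bm e_{2:d}}{\mu_g(\x)},\qquad
\uff(\x,t)=\frac{x_{\mathrm{ref}}^{(d)}(t)-\mu_f(\x)}{\mu_g(\x)} .
\]
The vector $\bm e_{1:d-1}$ obeys a stable linear system driven by $r$. Hence,
there are $\Gamma,\Gamma_0,c_0>0$, depending only on $\bm\lambda$, such that
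\begin{equation}\label{eq:filter}
\|\bm e(t)\|\le\Gamma_0e^{-c_0(t-t_0)}\|\bm e(t_0)\|+\Gamma\sup_{[t_0,t]}|r|,
\qquad t\geq t_0.
\end{equation}
We measure the data quality at the feedforward input by
$\Psi(\x,t)=(\bm a(\uff)^T\bm\Phi(\x)\bm a(\uff))^{1/2}$.

\begin{theorem}\label{th:track}
Let the tube $\mathbb T=\{(\x,t):\|\x-\xr(t)\|\le\bar e,\ t\ge0\}$, $\bar e>0$,
lie in $\X\times\R$, and let $\beta$ be as in Lemma~\ref{lem:unif}. Suppose that
$\beta C_+\Phi_{11}(\x)\le\bar\alpha^2\mu_g^2(\x)$ on $\mathbb T$ for some
$\bar\alpha\in(0,1)$, and that
\[
\tilde k_c:=(1-\bar\alpha)k_c-\bar\alpha\Gamma\|\bm\lambda\|
>\Gamma\bar\Delta/\bar e,\qquad\text{where }
\bar\Delta=\sqrt{\beta C_+}\,\sup_{\mathbb T}\Psi .
\]
\begin{itemize}
\item[(a)] With posterior probability at least $1-\delta$, every solution with
sufficiently small $\|\bm e(0)\|$ stays in $\mathbb T$ and satisfies
$\limsup_{t\to\infty}|r|\le\bar\Delta/\tilde k_c$ and
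$\limsup_{t\to\infty}\|\bm e\|\le\Gamma\bar\Delta/\tilde k_c$.
\item[(b)] For $\bm e(0)=\bm 0$ and each fixed $t>0$, with posterior probability
at least $1-2\delta$,
\[
\lim_{k_c\to\infty}k_c|r(t)|\ge\frac{\delta}{2\sqrt{C_-}}\,\Psi(\xr(t),t).
\]
\end{itemize}
\end{theorem}
\begin{proof}
With $\zeta=g/\mu_g$ and $\Delta=\bm a(\uff)^T(\bm h-\bm\mu)$, the closed loop
satisfies
\begin{equation}\label{eq:r}
\dot r=-\zeta k_cr+\Delta+(1-\zeta)\bm\lambda^T\bm e_{2:d}.
\end{equation}
On the event \eqref{eq:unif}, we have $|\zeta-1|\le\bar\alpha$ and
$|\Delta|\le\bar\Delta$ on $\mathbb T$.

(a) As long as the solution is in $\mathbb T$, it holds almost everywhere that
\begin{equation}\label{eq:dr}
\tfrac{\mathrm d}{\mathrm dt}|r|\le-(1-\bar\alpha)k_c|r|+\bar\Delta
+\bar\alpha\|\bm\lambda\|\|\bm e\| .
\end{equation}
With \eqref{eq:filter}, the running maximum $\bar r$ of $|r|$ thus satisfies
\[
\bar r\le|r(0)|+\frac{\bar\Delta+\bar\alpha\|\bm\lambda\|
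(\Gamma_0\|\bm e(0)\|+\Gamma\bar r)}{(1-\bar\alpha)k_c}.
\]
This gives $\bar r\le\bar\Delta/\tilde k_c+O(\|\bm e(0)\|)$ and
$\|\bm e\|\le\Gamma\bar\Delta/\tilde k_c+O(\|\bm e(0)\|)$. The latter bound is
below $\bar e$ for small $\|\bm e(0)\|$, so the solution cannot leave
$\mathbb T$. Now \eqref{eq:filter} gives
$\limsup\|\bm e\|\le\Gamma\limsup|r|$, and \eqref{eq:dr} gives
$(1-\bar\alpha)k_c\limsup|r|\le\bar\Delta
+\bar\alpha\|\bm\lambda\|\limsup\|\bm e\|$. Combining the two proves the claim.

(b) By the bounds just derived, $z=k_cr$ remains bounded and
$\|\bm e\|=O(1/k_c)$ as $k_c\to\infty$. Let $\zeta^*$ and $\Delta^*$ be the
values of $\zeta$ and $\Delta$ at $(\xr(t),t)$. By continuity, \eqref{eq:r}
reads $\dot z=k_c(-\zeta^*z+\Delta^*+o(1))$, uniformly on $[t-k_c^{-1/2},t]$.
Since $0<\zeta^*<2$, variation of constants yields
$|z(t)|\to|\Delta^*|/\zeta^*\ge|\Delta^*|/2$. Given the data, $\Delta^*$ is a
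centered Gaussian variable with standard deviation
$\sigma^*\ge\Psi(\xr(t),t)/\sqrt{C_-}$. The event $|\Delta^*|<\delta\sigma^*$ has
probability at most $\delta$.
\end{proof}

Thus, at high gain, the measure also bounds the realized error from below. The
ultimate bound of \cite[Theorem~2]{Source} is governed by
$\sigma_f+|\uff|\sigma_g$. Ours is governed by $\sigma(\x,\bm a(\uff))$, which is
never larger and can be arbitrarily smaller. The two statements also differ in
form, since the bound in \cite{Source} is state-dependent. Its proof estimates
$|k_cr+\bm\lambda^T\bm e_{2:d}|$ by a multiple of $|r|$ at the same instant,
which fails where $r=0\ne\bm\lambda^T\bm e_{2:d}$. We therefore use
\eqref{eq:filter} and take suprema over a tube.

\section{ANALYTICAL EVALUATION}\label{sec:eval}

\subsection{Setting}

The difference from the $\rho$-gap is visible at order zero. Assume (SE) with
$m=1$, $s_0=s_1=1$ and $l_0=l_1=l$. Let all $N$ samples lie within distance
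$\phi$ of $\x$. Let their inputs satisfy $|u_n|\le\bar u$ and have empirical
mean $\hat u$ and empirical variance $s_u^2$. For $q=0$ and $\bm\omega=\bm 1$,
we have $\bm E=\bm I$, $\bm G\succeq e^{-\phi^2/l^2}\sum_n\bm a_n\bm a_n^T$ and
$T\le\son^2+N(1+\bar u^2)\phi^2/l^2$. Put
\[
\epsilon^2=e^{\phi^2/l^2}\Big(\frac{\son^2}{N}+(1+\bar u^2)\frac{\phi^2}{l^2}\Big),
\]
which vanishes as $N\to\infty$ and $\phi\to0$. If $s_u>0$, then
Theorem~\ref{th:se} gives $\bm\Sigma(\x)\preceq T\bm G^{-1}$, and hence
\begin{equation}\label{eq:zero}
\sigma^2(\x,\bm a(u))\le\epsilon^2\Big(1+\frac{(u-\hat u)^2}{s_u^2}\Big),
\qquad\sigma_g^2(\x)\le\frac{\epsilon^2}{s_u^2}.
\end{equation}
This is a directional GP analogue of the least squares bound in
\cite[Proposition~2.1]{Schmitz}.

\subsection{Results}

First, let half of the inputs equal $1$ and the other half equal $2$. For every
admissible choice of $M$, $\underline u$ and $\bar u$, the right-hand sides of
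\eqref{eq:old} are at least $1/2$ and $1/5$. In contrast, \eqref{eq:zero} gives
$\sigma_f^2\le10\epsilon^2$ and $\sigma_g^2\le4\epsilon^2$. Neither small nor
large inputs are needed to separate $f$ from $g$, since local variation of the
inputs suffices.

Second, let all inputs equal $1$. The function
$\bm v=k_0(\cdot,\x)[1\ {-1}]^T$ in \eqref{eq:var} shows that
$\sigma_f^2\ge1/2$ and $\sigma_g^2\ge1/2$, so no bound that treats $f$ and $g$
separately can vanish. However,
$\bm G\succeq Ne^{-\phi^2/l^2}\bm a(1)\bm a(1)^T$, and \eqref{eq:Phivar} gives
$\bm a(1)^T\bm\Phi_{0,\bm 1}(\x)\bm a(1)\le\epsilon^2$. The data are therefore
certified for a task with feedforward input $1$ at $\x$, although they identify
neither $f$ nor $g$.

\section{CONCLUSION}\label{sec:concl}

We have derived data quality measures that bound the posterior covariance of a
control-affine GP model from both sides on every data set. They turn the
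sufficient conditions behind the $\rho$-gap into conditions that are also
necessary up to a controlled factor. Squared exponential kernels require moments
of slowly growing degree, whereas Mat\'ern kernels of noninteger smoothness need
only moments of fixed degree on logarithmically many scales. Explicit constants
in the Mat\'ern case and the use of the measures for data selection remain to be
investigated.

\end{document}
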